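# Exact posterior draws at linear cost for crossed effects models via lazily evaluated couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a sampler that returns exact, independent draws from the posterior of two-factor crossed random effects models with Gaussian, logit or probit response. The intercept and variance components are unknown and range over a compact box. The design is arbitrary, subject to a bounded number of observations per level. With $N$ observations, a draw of all parameters has expected cost $O(N)$. After one deterministic $O(N)$ pass over the data, a draw of any $k$ effects has expected cost $O(k)$, independently of $N$ (on average over the data, if responses are unbounded). That pass certifies exactness for the data at hand, and it succeeds with probability tending to one under the model. The construction applies to smooth sparse targets with diagonally dominant Hessian, and it evaluates a Gibbs sampler started in the infinite past without computing its states. We also show that coupled Gibbs samplers need order $N\log N$ operations to meet, and that with three or more factors constant cost per effect is impossible in general.

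## 1 Introduction

Unbiased Markov chain Monte Carlo removes initialization bias by running two coupled chains until they meet (Glynn and Rhee, 2014; Jacob et al., 2020). Perfect simulation (Propp and Wilson, 1996) offers more, namely independent draws from the target itself, but it has seldom been available for high-dimensional posteriors.

A separate literature asks whether crossed random effects models can be fitted at a cost proportional to the sample size (Gao and Owen, 2017; Papaspiliopoulos et al., 2020, 2023). Ceriani, Pandolfi and Zanella (2024), henceforth CPZ, connected the two subjects. They bounded the meeting time of coupled blocked Gibbs samplers (BGSs) on Gaussian targets by the relaxation time times a logarithm. This gives unbiased estimates at cost $O(N\log N)$ for two factors, Gaussian response, known variances and random balanced designs. Their evidence for other responses and for unknown variances is numerical.

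This paper shows that strictly linear cost is attainable, for exact draws as well as unbiased estimates. The result covers binary responses and unknown variances, and it needs no balance or connectivity of the design. It is also local: a single effect can be drawn in constant time, with all other effects and all variance components integrated out exactly.

Section 2 introduces the models and reviews earlier work, and Section 3 collects the tools. Section 4 states the general results. Section 5 applies them to crossed effects and gives two lower bounds. Proofs are in the appendix.

## 2 Motivation and objectives

There are $K\ge2$ factors. Observation $n$ belongs to level $i_k[n]$ of factor $k$, and

$$\eta_n=\mu+\sum_{k=1}^K a_{k,i_k[n]},\qquad a_{k,i}\sim N(0,\tau_k^{-1})\ \text{ independently}.$$

**Model 1 (Gaussian response).** $y_n\mid\eta_n\sim N(\eta_n,\tau_0^{-1})$.

**Model 2 (binary response).** $y_n\mid\eta_n\sim \mathrm{Bern}(g(\eta_n))$, where $g$ is the logistic function or the Gaussian distribution function $\Phi$.

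In both models the negative log-likelihood $\ell(y_n,\eta)$ satisfies $0\le\partial_\eta^2\ell\le\bar w$, with $\bar w=\tau_0$, $1/4$ and $1$ for the Gaussian, logit and probit cases. We use the prior of CPZ, proportional to $\prod_k\tau_k^{-1/2}$, restricted to a fixed compact box of values of $(\mu,\tau)$ on which the precisions are positive.

### 2.1 Asymptotic regime and computational cost

Every level has between $1$ and $d$ observations, with $d$ and $K$ fixed as $N\to\infty$. The number $p$ of effects is then of order $N$.

We work with real arithmetic. The following operations have unit cost:

- an arithmetic operation, an elementary function or a memory access;
- a draw from a fixed distribution, or from a univariate density given in closed form;
- the evaluation, with derivatives up to a fixed order, of one term of the log posterior, or of the log density or quantile function of the full conditional of one effect.

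Quantile functions of full conditionals are also the primitive behind the contractive coupling of CPZ.

Our results concern complexity. The constants are large, and we make no claim that the sampler is competitive in practice. Growing $d$, Poisson and Laplace responses, and matrix factorization are not covered.

### 2.2 Related literature

Sparse Cholesky factorization is exact for Model 1 with known variances, but crossed designs produce dense factors (Pandolfi et al., 2024). Diagonally dominant Gaussian fields can be sampled approximately in nearly linear time (Cheng et al., 2014), and Gaussian free fields have exact random walk representations (Lupu, 2016). General log-concave samplers (Ascolani et al., 2024; F. Chen et al., 2026) make a growing number of passes over all coordinates. Moreover, the posterior is not log-concave once the variances are unknown.

The closest results concern local perfect sampling for finite spin systems (Anand and Jerrum, 2022; Liu et al., 2025; X. Chen et al., 2026). Davies and Tan (2026) obtain constant expected time throughout strict tree uniqueness for antiferromagnetic two-spin systems, and arXiv:2612.31093 obtains exact local sampling from coupling independence. Davies and Tan use contraction to control linear terms and make higher-order terms rare. Our Lemma 3 is related in spirit. Anand et al. (2023) use Bernoulli factories for perfect sampling of hard spheres.

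Two features put our posteriors outside these results. First, the effects are continuous and unbounded, so conditional distributions have no uniform lower bound. Second, $(\mu,\tau)$ interacts with every effect, and its marginal posterior is intractable and concentrated at scale $N^{-1/2}$. We handle the second feature by expanding around the mode, as in subsampling methods for tall data (Bierkens et al., 2019). The difference is that here neither the marginal likelihood nor its mode is available explicitly.

## 3 Background on bounded estimators and BGSs

### 3.1 Notation

The letters $c,C$ denote positive constants that depend only on the fixed quantities in the assumptions, and never on $p$, $N$, the design or the data. For $B\ge1$, $\mathrm{poly}(B)$ stands for a bound $CB^C$, and $\mathrm{qp}(B)$ for a bound $\exp\{C\log^2(2+B)\}$. The Euclidean norm is $|\cdot|$.

### 3.2 Meters

A *meter* for $w\in\mathbb R$ with *range* $r$ is a randomized routine whose calls return independent variables in $[-r,r]$ with mean $w$. A *coin* is a meter with values in $\{0,1\}$. A vector is metered coordinate by coordinate. A number held in memory is called *explicit*.

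Sums, products and mixtures of metered quantities are metered by making independent calls. Expected costs compose by Wald's identity.

**Lemma 1.** *Let $w$ have fixed dimension and a meter of range $r\ge1$ whose calls have unit cost.*

*(a) Let $g$ be smooth. Suppose its derivatives of each order, including order zero, are bounded by $\mathrm{poly}(B+|\cdot|)$ and can be evaluated at constant cost. Then $g(w)$ has a meter of range $\mathrm{poly}(B+r)$ and expected cost $C$.*

*(b) If $w$ is known to lie in $[a+\varepsilon,b-\varepsilon]$, where $-r\le a<b\le r$, then it has a meter with values in $\{a,b\}$ and expected cost $\mathrm{poly}(r/\varepsilon)$.*

*(c) If $w\ge1$, there is a coin of mean $e^{-w}$ and expected cost $\mathrm{poly}(r)$.*

*(d) Fix $\alpha<\beta<1$. If $\|w\|_1\le\alpha$, then at expected cost $\mathrm{poly}(r)$ one can draw an index $J$ and $\sigma\in\{-1,0,1\}$ with $\mathbb E[\beta\sigma\mathbf 1\{J=j\}]=w_j$ for all $j$.*

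The lemma is assembled from known devices: the linear Bernoulli factory (Nacu and Peres, 2005; Huber, 2016), the Poisson estimator (Beskos et al., 2006) and the Bernoulli race (Dughmi et al., 2017).

### 3.3 BGS kernels with common random numbers

Consider a graph on a set $V$ of $p$ vertices, with maximum degree $D$ and closed neighbourhoods $N[i]$. Suppose $V$ is partitioned into $K$ blocks with no edge inside a block. Let

$$\pi_\theta(dx)\propto e^{-U(x;\theta)}dx,\qquad U=\sum_{i\in V}U_i(x_{N[i]};\theta),$$

where each $U_i$ is smooth in $x$ and in $\theta\in\mathbb R^q$, and $\partial_i\partial_jU=0$ unless $j\in N[i]$.

**Assumption 1.** There are constants $0<m<L$ such that, for all $i$, $x$ and $\theta$,

$$\partial_i^2U\le L,\qquad \partial_i^2U-\sum_{j\ne i}|\partial_i\partial_jU|\ge m. \tag{1}$$

We are also given numbers $h_i\ge1$, with $|h_i-h_j|\le1$ on edges, such that the derivatives of $U_i$ of each order $k\ge1$ are bounded by $C_k(h_i+|x_{N[i]}|+|\theta|)^{C_k}$.

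The numbers $h_i$ accommodate unbounded data. They can be taken constant when the data are bounded.

Let $f_i(x,z,\theta)$ be the $\Phi(z)$-quantile of the full conditional of $x_i$. Applying these maps block by block, with independent standard Gaussians $z=(z_i)$, performs one BGS sweep $x\mapsto\Psi(x,z,\theta)$. Using the same $z$ from different starting points gives the common random number coupling.

**Lemma 2.** *Under Assumption 1, $\Psi$ is a contraction in $x$ for the supremum norm, with constant $\alpha=1-m/L$. The coordinate $\Psi_i$ depends only on $\theta$ and on the $(x_j,z_j)$ within distance $K$ of $i$. Its derivatives of each order, including order zero, are polynomially bounded in $h_i$ and these arguments. The log density of the $i$th full conditional satisfies the same kind of bounds.*

## 4 Exact sampling under diagonal dominance

Throughout this section Assumption 1 holds and $\Theta=[-1,1]^q$.

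### 4.1 Fixed global parameters

**Theorem 1.** *Let $\theta\in\Theta$ be explicit, or available only through a meter of range $2$ and bounded expected cost. For every $S\subseteq V$, Algorithm 1 returns an exact draw from the marginal of $\pi_\theta$ on $S$, at expected cost at most $C\sum_{i\in S}e^{h_i}$.*

Let $z^0,z^1,\dots$ be independent Gaussian noise vectors, with the superscript counting backwards in time. By contraction, the recursion

$$x^t=\Psi(x^{t+1},z^t,\theta) \tag{2}$$

started in the infinite past defines $x^0\sim\pi_\theta$ (Diaconis and Freedman, 1999). The vector $x^0$ depends on infinitely many noise variables. However, meters for its coordinates suffice to perform one more sweep, and the output of that sweep is explicit.

> **Algorithm 1.**
> 1. Let $S^+$ be the smallest set containing $S$ and, with each vertex, its neighbours in earlier blocks.
> 2. Locate the unusually large noise variables that can influence $S^+$. Draw every other noise variable at its first use, and store it.
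> 3. Go through $v\in S^+$ in block order. Draw $X_v$ from its full conditional given $X_j$ for earlier neighbours and $x^0_j$ for later ones. Use rejection sampling, accessing $x^0$ and $\theta$ only through meters.
> 4. Return $X_S$.

Random truncation of (2) does not give such meters. Going back $t$ sweeps reduces the error by $\alpha^t$, but the number of variables involved can grow much faster than $\alpha^{-t}$. The next lemma removes this obstacle.

Consider nodes $u$ with depths $t(u)\ge0$, each having a bounded number of children at depth $t(u)+1$. Put $B_u=M+t(u)$ for some $M\ge1$. Let $g_u$ be a smooth function of the values at the children of $u$, with

$$\|\nabla g_u\|_1\le\alpha<1,\qquad |g_u(0)|\le \mathrm{poly}(B_u).$$

Let $x^{[T]}$ solve $x_u=g_u(x)$ with zeros at depth $T$, and set $x_u=\lim_T x_u^{[T]}$.

**Lemma 3.** *Suppose that unit-cost meters of range $r$ for any vector $w$ yield meters for $g_u(w)$ and $\nabla g_u(w)$ with range and expected cost $\mathrm{poly}(B_u+r)$. Then $x_u$ has a meter of range $\mathrm{poly}(B_u)$ and expected cost $\mathrm{qp}(B_u)$.*

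The truncation error is estimated along one random path, as in the von Neumann–Ulam method for linear systems (Forsythe and Leibler, 1950). Here the weights of the path depend on the unknown solution, so following it requires recursive calls. A path of length $R$ makes a number of calls linear in $R$, but it is needed only with probability exponentially small in $R$. The recursion is therefore subcritical.

### 4.2 Unknown global parameters

Now give $\theta$ a fixed prior density $\nu$, smooth and positive on $\Theta$, and consider

$$\pi(d\theta,dx)\propto\nu(\theta)e^{-U(x;\theta)}\,d\theta\,dx.$$

Define

$$F(\theta)=\frac1p\log\int e^{-U(x;\theta)}dx,\qquad H=\frac1p\sum_i e^{h_i}.$$

For $\gamma\in(0,1)$, call the input *$\gamma$-regular* if $H\le1/\gamma$ and some $\hat\theta\in[-1+\gamma,1-\gamma]^q$ satisfies

$$F(\theta)\le F(\hat\theta)-\gamma|\theta-\hat\theta|^2\qquad\text{for all }\theta\in\Theta.$$

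**Theorem 2.** *Fix $\gamma$. There is a deterministic test of cost $O(p)$ that accepts every $\gamma$-regular input. On every accepted input the following hold.*

*(a) For each $S\subseteq V$, an exact draw of $x_S$ under $\pi$ can be produced at expected cost at most $C\sum_{i\in S}e^{h_i}$. Repeated draws are independent.*

*(b) The maximizer of $F$, and the posterior mean of any fixed smooth function of $\theta$, have bounded unbiased estimators of expected cost $C$.*

The sampler first builds a meter for the maximizer $\hat\theta$, by applying Lemma 3 to gradient ascent. It then draws an explicit $\zeta$ such that

$$\theta^*=\tanh\big(\operatorname{artanh}\hat\theta+\zeta/\sqrt p\big) \tag{3}$$

has exactly the marginal posterior law, with functions acting coordinatewise. Finally it runs Algorithm 1 with a meter for $\theta^*$. Neither $\hat\theta$ nor $\theta^*$ is ever computed.

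## 5 Application to crossed effects models

### 5.1 Exact draws at linear cost

Take the levels as vertices, and join two levels when they share an observation. Set

$$h_i=\max\Big\{1,\ \max_n\big(|y_n|-\operatorname{dist}(i,i_1[n])\big)\Big\}.$$

For binary responses $h_i=1$, and for bounded responses such as ratings $h_i\le C$. For data generated from Model 1, Gaussian tails give $\mathbb E e^{h_i}\le C$.

**Theorem 3.** *Consider Model 1 or 2 with $K=2$ or, more generally, with*

$$\tau_k>(K-2)\,d\,\bar w\qquad(k=1,\dots,K) \tag{4}$$

*throughout the box.*

*(a) Let $(\mu,\tau)$ be fixed. For every design and dataset, any set $S$ of effects can be drawn exactly from its posterior at expected cost at most $C\sum_{i\in S}e^{h_i}$.*

*(b) Let $(\mu,\tau)$ be unknown. There is a deterministic test, with a tolerance $\gamma$ and cost $O(N)$, such that the same bound holds on every accepted dataset. On such datasets the whole vector $(\mu,\tau,a)$ can be drawn exactly at expected cost $O(N)$.*

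*(c) Let $K=2$. Suppose every level has at least two observations and no pair of levels is observed twice. Let the data be generated from the model with a fixed parameter in the interior of the box. If $\gamma$ is a small enough constant, the test accepts with probability tending to one, uniformly over such designs.*

The order $N$ in (b) is optimal, since it is the size of the output. Exactness does not require the model to be well specified. That assumption enters only in (c).

### 5.2 Comparison with coupled Gibbs samplers

The bound in Corollary 2 of CPZ contains the logarithm of the initial distance between the chains, which grows like $\log N$. No choice of coupling kernel removes this factor.

**Proposition 1.** *Consider Model 1 with $K=2$ and fixed $\tau$. Suppose no pair of levels is repeated and every level of factor $k$ has exactly $d_k$ observations, with $d_1,d_2$ fixed. Let $P$ be the vanilla or collapsed BGS kernel, and start from independent $X^0\sim\pi_0P$ and $Y^0\sim\pi_0$. For every $\pi_0$ and every faithful coupling kernel, the meeting time satisfies $\Pr(T\le c\log N)\to0$.*

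Thus an exact draw is asymptotically cheaper than one coalescence.

### 5.3 Three or more factors

For Model 1 with $\tau_1=\dots=\tau_K$, condition (4) reads $\tau_1/\tau_0>(K-2)d$. For constant cost per effect, this is sharp up to replacing $d$ by $d-2$.

**Proposition 2.** *Consider Model 1 with $\mu=0$, fixed precisions $\tau_1=\dots=\tau_K$, exactly $d$ observations per level, and*

$$\tau_1/\tau_0<(K-2)(d-2).$$

*Suppose the observations involving levels within distance $r$ of a level $v$ form an acyclic incidence graph. Any algorithm that samples the posterior of $a_v$ exactly for all $y\in[-1,1]^N$ reads, on input $y=0$, at least $ce^{cr}-C$ responses in expectation.*

In a random regular design one can take $r$ of order $\log N$ for most levels, so the bound is a power of $N$. The proposition concerns algorithms that do not preprocess $y$, like the one in Theorem 3(a) for bounded data. Its last step, which bounds the number of reads by a sum of influences, is the probe argument used for spin systems in arXiv:2612.31093. Whether a full draw can have linear cost when (4) fails is left open.

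## Appendix A Proofs

### A.1 Proofs of the results in Section 3

**Proof of Lemma 1.** (a) Let $d_0$ be the dimension of $w$, and fix an integer $n$ with $2n>d_0+2$. Let $\chi$ be a smooth cutoff equal to one on $[-1,1]^{d_0}$ and supported in $[-2,2]^{d_0}$. Put $g_n=(1-\Delta)^n[\chi(\cdot)g(r\,\cdot)]$, with $\Delta$ the Laplacian, so that $|g_n|\le\mathrm{poly}(B+r)$. For $u$ uniform on $[-\pi,\pi]^{d_0}$, Fourier inversion gives

$$g(w)=\sum_{k\in\mathbb Z^{d_0}}(1+|k|^2)^{-n}\,\mathbb E\big[g_n(u)e^{-ik\cdot u}\big]\,e^{ik\cdot w/r}.$$

Draw $u$, and draw $k$ with probability proportional to $(1+|k|^2)^{-n}$. The number $\omega=k\cdot w/r$ has a meter of range $\|k\|_1$. Put $\lambda=\|k\|_1^2$, draw $J\sim\mathrm{Poisson}(\lambda+1)$, and use independent calls $\hat\omega_j$ to form

$$e\prod_{j=1}^J\frac{\lambda+i\hat\omega_j}{\lambda+1}.$$

This variable has mean $e^{i\omega}$ and modulus at most $e$. Multiply it by $g_n(u)e^{-ik\cdot u}\sum_{l}(1+|l|^2)^{-n}$ and return the real part. The choice of $n$ makes $\mathbb EJ$ finite.

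(b) Huber (2016) proves the following. Given $A\ge1$, $\delta>0$ and a coin of mean $s$ with $As\le1-\delta$, one can simulate a coin of mean $As$ with at most $9.5A/\delta$ expected flips.

One call of the meter gives a coin of mean $(w+r)/(2r)$. Multiply its mean by $2r/(b+r)$, take the complement, and multiply by $(b+r)/(b-a)$. The resulting mean is $(b-w)/(b-a)$. Both multipliers are at most $r/\varepsilon$, and $\delta=\varepsilon/(2r)$ is valid in both steps. Return $a$ on heads and $b$ on tails.

(c) Part (b) gives a coin of mean $w/(r+1)$. Flip it a $\mathrm{Poisson}(r+1)$ number of times. The probability of no heads is $e^{-w}$.

(d) With $\varepsilon=(\beta-\alpha)/(d_0+1)$, put

$$s_j^\pm=\tfrac12\Big(\sqrt{w_j^2+\varepsilon^2}\pm w_j\Big),\qquad s_0=\beta-\sum_j\sqrt{w_j^2+\varepsilon^2}.$$

These numbers sum to $\beta$ and lie in $[c,1-c]$, so (a) and (b) give coins for them. Flip a uniformly chosen one of these coins, and repeat until a head appears. The winner is selected with probability equal to its mean divided by $\beta$. Return $(J,\sigma)=(j,\pm1)$ for $s_j^\pm$, and $\sigma=0$ for $s_0$. ∎

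**Proof of Lemma 2.** Suppose $\|x_{-i}-x'_{-i}\|_\infty\le\delta$. Integrating along a segment and using (1),

$$\partial_iU(u+\alpha\delta,x'_{-i})-\partial_iU(u,x_{-i})\ge\delta\int_0^1\big\{m-(1-\alpha)\partial_i^2U\big\}\ge0.$$

So the conditional law given $x'$, shifted by $-\alpha\delta$, is below the conditional law given $x$ in likelihood ratio order. Their quantiles are ordered in the same way. By symmetry, $|f_i(x,z,\theta)-f_i(x',z,\theta)|\le\alpha\delta$. Induction over the blocks gives the contraction and the locality of $\Psi$.

For the derivative bounds it suffices, by the chain rule, to treat $f_i$. Write $w=(x_{N[i]\setminus i},\theta)$ and $W(u,w)=\int_0^u\partial_iU$. The mode $u_*$ of the conditional density $\pi_i(\cdot\mid w)$ satisfies $|u_*|\le|\partial_uW(0,w)|/m\le\mathrm{poly}(h_i+|w|)$. Also,

$$\sqrt{\tfrac m{2\pi}}\,e^{-L(u-u_*)^2/2}\le\pi_i(u\mid w)\le\sqrt{\tfrac L{2\pi}}\,e^{-m(u-u_*)^2/2}. \tag{5}$$

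In particular, $|f_i-u_*|\le C(1+|z|)$.

Let $z\ge0$; for $z<0$ use lower tails. Then $u=f_i$ solves $R(u,w)=\log\Phi(-z)$, where

$$R(u,w)=\log\int_0^\infty e^{-W(u+s,w)}ds-\log\int_{\mathbb R}e^{-W(s,w)}ds.$$

Every derivative of either logarithm is a polynomial in mixed moments of derivatives of $W$. These moments are taken under $\pi_i(\cdot\mid w)$ or under its restriction to $[u,\infty)$. Both laws are $m$-strongly log-concave, so they have bounded moments about their modes $u_*$ and $\max(u,u_*)$. Hence the derivatives of $R$ and of $\log\pi_i$ are polynomially bounded. The same argument applies to $\log\Phi(-z)$, and (5) bounds $\log\pi_i$ itself.

Finally, $-\partial_uR$ is the hazard rate, which is increasing by log-concavity. At $f_i$ it is at least twice the density at the median, and this is at least $c$ by (5). Repeated implicit differentiation completes the proof. ∎

### A.2 Proof of Theorem 1

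The proof uses Lemma 3 and Lemma 4, both proved after it.

The *cone* of $v$ is the set of sites $(j,t)$ with $\operatorname{dist}(v,j)\le K(t+2)$. A site is *large* if $|z^t_j|>t+1$. Let $\Lambda_v$ be the sum of $|z_j^t|$ over the large sites in the cone of $v$, and put $M_v=h_v+\Lambda_v$.

**Proof of Theorem 1.** Every vertex of $S^+$ is within distance $K$ of $S$. By Lemma 4, at expected cost $C|S|$ we obtain $M_v$ for all $v\in S^+$, together with unit-cost access to the noise in their cones. Condition on the noise.

*Meters for $x^0$.* Fix $v\in S^+$. Apply Lemma 3 with $M=M_v$ to the nodes $(j,t)$ with $\operatorname{dist}(v,j)\le K(t+1)$ and the maps $g_{(j,t)}=\Psi_j(\cdot,z^t,\theta)$. The noise variables and the weight $h_j$ entering such a map are at most $C(M_v+t)$. The hypotheses of Lemma 3 therefore follow from Lemma 2 and Lemma 1(a), with $\theta$ as an additional metered argument. Each $x_j^0$ with $j\in N[v]$ thus has a meter of range $\mathrm{poly}(M_v)$ and expected cost $\mathrm{qp}(M_v)$.

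*The last sweep.* Let $w$ collect $\theta$ and the conditioning values for $v$ in step 3. Put $B=M_v+\sum_j|X_j|$, summing over earlier neighbours. Take an explicit $b=\mathrm{poly}(B)$ with $b\ge\max(1,|u_*|)$. By (5), $\pi_v(u\mid w)\le C_0e^{-|u|/b}$ for a constant $C_0$.

Propose $u$ from the Laplace law with scale $b$, and accept it with probability $e^{-\psi}$, where

$$\psi=1+\log C_0-|u|/b-\log\pi_v(u\mid w)\ge1.$$

Lemma 1(a) and (c) supply this coin at expected cost $\mathrm{poly}(B+|u|)\,\mathrm{qp}(M_v)$. The acceptance rate is $1/(2eC_0b)$, and an accepted value has density $\pi_v(\cdot\mid w)$. So $X_v$ has conditional expected cost $\mathrm{poly}(B)\,\mathrm{qp}(M_v)$.

*Law and total cost.* Start (2) at depth $T$ from an independent draw of $\pi_\theta$. The result at depth zero has law $\pi_\theta$, and by contraction it converges to $x^0$ as $T\to\infty$. Hence $x^0\sim\pi_\theta$. The vector $X_{S^+}$ is part of one BGS sweep from $x^0$, so it has the required law.

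In particular $X_j$ has the law of $x_j^0$, whose moments are $\mathrm{poly}(h_j)$. By Cauchy–Schwarz and Lemma 4, the expected cost of $X_v$ is at most $\mathrm{qp}(h_v)\le Ce^{h_v}$. Summing over $S^+$ gives the bound. ∎

**Proof of Lemma 3.** Contraction gives

$$|x_u^{[T+1]}-x_u^{[T]}|\le\alpha^{T-t(u)}\,\mathrm{poly}(M+T).$$

So the limit exists and solves the recursion. Both $|x_u|$ and $|x_u^{[T]}|$ are at most $b(B_u)$, for an increasing polynomial $b$. We construct a meter of range $b(B_u)+2$.

Fix $\beta\in(\alpha,1)$. For a node $u$ write $B=B_u$, $R=\lceil A\log B\rceil$ and $T=t(u)+R$, with $A$ chosen below. Increasing $M$ by a constant preserves the hypotheses. We may therefore assume $B$ is large, and in particular $R\le B$.

*The truncated value.* Build meters for $x^{[T]}$ layer by layer from depth $T$. At each node $u'$, reduce the range to $b(B_{u'})+1$ by Lemma 1(b). Each layer multiplies the cost by at most $P=\mathrm{poly}(B)$, where the polynomial does not depend on $A$. These meters have expected cost at most $P^R$.

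*The correction.* Put $\delta=x-x^{[T]}$. At depth $T$ we have $\delta=x$, and at smaller depths

$$\delta_{u'}=\sum_j\Big\{\int_0^1\partial_jg_{u'}(x^{[T]}+s\delta)\,ds\Big\}\delta_j .$$

Assume for now that meters for $x$ are available at all deeper nodes. Walk $R$ steps from $u$ as follows. At $u'$, draw $s$ uniformly on $[0,1]$, apply Lemma 1(d) to $\nabla g_{u'}(x^{[T]}+s\delta)$, record the sign, and move to the selected child. At the endpoint, call the meter for $x$ and obtain $\hat x$.

The product $\beta^R\sigma_1\cdots\sigma_R\,\hat x$ has mean $\delta_u$ and is bounded by $\kappa=\beta^R(b(2B)+2)$. After enlarging $P$, the walk makes at most $RP+1$ operations and meter calls in expectation. Choose $A$ so that $\kappa(RP+1)\le1/4$.

*The meter.* Call the meter for $x_u^{[T]}$. With probability $\kappa$, also run the walk and add its output divided by $\kappa$. The result has mean $x_u$ and range $b(B)+2$.

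The expected number of recursive calls to meters for $x$ is at most $1/4$. All other work has expected cost at most $CP^R\le\frac12\Gamma(B)$, where $\Gamma(B)=\exp(A'\log^2B)$ for a suitable constant $A'$. For large $B$ we also have $\Gamma(B+R)\le2\Gamma(B)$.

*Termination.* Consider an idealized routine in which calls in generation $n$ of the recursion return the exact value at no cost. By induction on $n$ it is a valid meter, with expected cost at most

$$\tfrac12\Gamma(B)+\tfrac14\Gamma(B+R)\le\Gamma(B).$$

It reaches generation $n$ with probability at most $4^{-n}$, and until then it agrees with the actual routine. Hence the actual routine terminates almost surely. Bounded convergence gives its mean, and monotone convergence gives the cost bound. ∎

**Lemma 4.** *For each $\lambda$, $\mathbb Ee^{\lambda\Lambda_v}\le C_\lambda$. For any set $S$, at expected cost $C|S|$ one can generate $(\Lambda_v)_{v\in S}$, after which each noise variable in these cones is available at constant cost, with the correct joint law.*

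**Proof.** A cone has at most $C^{t+1}$ sites at depth $t$. For a standard Gaussian $Z$,

$$\log\mathbb Ee^{\lambda\Lambda_v}\le\sum_tC^{t+1}\,\mathbb E\big[e^{\lambda|Z|};|Z|>t+1\big]<\infty. \tag{6}$$

A *candidate* is a triple $(v,t,\omega)$ with $v\in S$ and $\omega\in\{0,\dots,D\}^{K(t+2)}$. The word $\omega$ describes a walk from $v$, in which a letter that names no neighbour means staying put. If the walk ends at $j$, the candidate *leads to* $(j,t)$.

Give the candidates independent standard Gaussian values. Give each site the value of the lexicographically first candidate leading to it. The sites then carry independent standard Gaussians.

Call a candidate *marked* if its value exceeds $t+1$ in absolute value. For each $v$, the marked candidates are the distinct points of a fixed Poisson process with intensities $-\log\Pr(|Z|\le t+1)$. Its total mass is finite, so they and their values can be drawn at constant expected cost.

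For each marked candidate, explore the graph around its site. This determines whether it is the first candidate leading there, and which $\Lambda_{v'}$ it contributes to. The exploration costs $C^{t+1}$, and the expected total is finite as in (6). All remaining sites are independent Gaussians conditioned on $|z|\le t+1$, and can be drawn on demand. ∎

### A.3 Proof of Theorem 2

The proof uses Lemmas 5 and 6, stated and proved after it.

**Proof of Theorem 2.** Run the test of Lemma 6 and suppose it accepts. Put $\hat\varphi=\operatorname{artanh}\hat\theta$, so that $|\hat\varphi|\le C$. The marginal posterior of $\varphi=\operatorname{artanh}\theta$ has density proportional to $\exp\{\lambda(\varphi)+pG(\varphi)\}$, where

$$G=F\circ\tanh,\qquad \lambda(\varphi)=\log\nu(\tanh\varphi)-2\sum_a\log\cosh\varphi_a\le C-2|\varphi|.$$

By Lemma 6, $\nabla G(\hat\varphi)=0$ and $G(\hat\varphi+u)\le G(\hat\varphi)-c\min(|u|^2,1)$.

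Propose $\zeta$ with density proportional to $\exp(-\sum_a|\zeta_a|^{1/2})$. Accept it with probability $e^{-\psi(\zeta)}$, where

$$\psi(\zeta)=A-\sum_a|\zeta_a|^{1/2}-\lambda(\hat\varphi+\zeta/\sqrt p)+p\big\{G(\hat\varphi)-G(\hat\varphi+\zeta/\sqrt p)\big\}.$$

If $|\zeta|\le\sqrt p$, the last two terms sum to at least $c|\zeta|^2-C$. Otherwise they sum to at least

$$cp+2|\zeta|/\sqrt p-C\ge c'|\zeta|^{2/3}-C.$$

So $\psi\ge1$ everywhere for a large constant $A$. Also $\psi\le C$ on $|\zeta|\le1$, because $\nabla^2G$ is bounded. The acceptance rate is therefore at least $c$, and for an accepted $\zeta$ the value $\theta^*$ in (3) has the marginal posterior law.

It remains to implement the acceptance coin. By Taylor's formula, the last term of $\psi$ equals

$$-\int_0^1(1-s)\,\zeta^\top\nabla^2G(\hat\varphi+s\zeta/\sqrt p)\,\zeta\,ds,$$

in which the factor $p$ has cancelled. Since $\hat\theta$ is bounded away from $\partial\Theta$, Lemma 6 and Lemma 1(a), applied to a smooth extension of $\operatorname{artanh}$, give a meter for $\hat\varphi$. For explicit $u$, they then give meters for $\tanh(\hat\varphi+u)$ and its first two derivatives, with range and cost uniform in $u$. Lemma 1(b) reduces the range of the first to $2$.

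By Lemma 5 and the chain rule, $\nabla^2G(\hat\varphi+u)$ has a meter of range and cost $C$. Drawing $s$ uniformly gives a meter for $\psi$ of range $\mathrm{poly}(1+|\zeta|)$. Lemma 1(c) gives the coin at expected cost $\mathrm{poly}(1+|\zeta|)$, which is integrable under the proposal.

Thus at expected cost $C$ we obtain $\zeta$, and with it a meter for $\theta^*$ of range $2$ and cost $C$. Theorem 1, applied conditionally on $\zeta$, proves (a). Part (b) follows from Lemma 6 and from Lemma 1(a) applied to $\theta^*$. ∎

**Lemma 5.** *The derivatives of $F$ of orders $1$, $2$ and $3$ are bounded by $CH$ on $\Theta$. If $H\le1/\gamma$, the following also hold.*

*(a) For explicit $\theta\in\Theta$ and fixed $\varepsilon>0$, $\nabla F(\theta)$ can be computed deterministically within $\varepsilon$ at cost $C_\varepsilon p$.*

*(b) After deterministic preprocessing of cost $O(p)$, a unit-cost meter of range $2$ for $\theta\in\Theta$ yields meters for $\nabla F(\theta)$ and $\nabla^2F(\theta)$ with range and expected cost $C$.*

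**Proof.** Write $x^0(\theta)$ for the solution of (2). Differentiating under the integral gives

$$\nabla F(\theta)=-\frac1p\sum_i\mathbb E\big[(\nabla_\theta U_i)(x^0(\theta);\theta)\big]. \tag{7}$$

Use the nodes and maps from the proof of Theorem 1, with root $i$. A $\theta$-derivative of order $k$ of the truncated solution satisfies a linear recursion with coefficients $\nabla g_u$. Its forcing term is a polynomial in lower-order derivatives and in derivatives of $\Psi$.

Since $\|\nabla g_u\|_1\le\alpha$, induction on $k$ bounds this derivative by $\mathrm{poly}(B_u)$, uniformly in the truncation depth and in $\theta\in[-2,2]^q$. By Arzelà–Ascoli, the limit is smooth and obeys the same bounds. By Lemma 4 we may differentiate (7) twice more under the expectation. This gives the bound $p^{-1}\sum_i\mathrm{poly}(h_i)\le CH$.

(a) Truncating (2) at depth $T$ changes the $i$th term of (7) by at most $\alpha^T\mathrm{poly}(T)\,\mathrm{poly}(h_i)$. For fixed $T$, that term becomes a Gaussian integral of bounded dimension. Its integrand and gradient are bounded by $\mathrm{poly}(h_i+|z|)$. A Riemann sum on a fixed finite grid therefore has error at most $\varepsilon'\mathrm{poly}(h_i)$, for any prescribed $\varepsilon'$. Average over $i$, and choose first $T$ and then $\varepsilon'$.

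(b) Let a dot denote differentiation in one coordinate of $\theta$. Iterating $\dot x_u=\nabla g_u\cdot\dot x+\dot g_u$ expresses $\dot x_u$ as a sum over paths. Fix $\beta\in(\alpha,1)$ and draw a length $k\ge0$ with probability $(1-\sqrt\beta)\beta^{k/2}$. Walk $k$ steps, applying Lemma 1(d) to $\nabla g(x)$ at each one. Return a metered value of $\dot g$ at the endpoint, multiplied by

$$\sigma_1\cdots\sigma_k\,\beta^{k/2}/(1-\sqrt\beta).$$

At depth zero this is a meter for $\dot x_u$ of range $\mathrm{poly}(M_i)$ and expected cost $\mathrm{qp}(M_i)$. Consequently, given the noise, the $i$th integrand in (7) and its $\theta$-derivatives have meters with such range and cost.

Two importance sampling steps make the range constant. First, in Lemma 4 with $S=\{i\}$, let $\Lambda\ge\Lambda_i$ be the sum of the absolute values of all marked candidates. At each call, generate fresh candidates from the law tilted by $e^\Lambda/\mathbb Ee^\Lambda$. They remain independent, and by the estimate in (6) they can be generated as before. Multiply the output by $e^{-\Lambda}\mathbb Ee^\Lambda$. This meters the $i$th expectation with range $\mathrm{poly}(h_i)$ and expected cost $\mathrm{qp}(h_i)$.

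Second, draw $i$ with probability proportional to $e^{h_i/2}$, using a precomputed alias table, and reweight. The weight is at most $He^{-h_i/2}$, so the range is at most $CH$. The expected cost is at most $p^{-1}\sum_ie^{h_i/2}\mathrm{qp}(h_i)\le CH$. ∎

**Lemma 6.** *There is a deterministic test of cost $O(p)$ that accepts all $\gamma$-regular inputs. On acceptance, $H\le1/\gamma$, and $F$ has a maximizer $\hat\theta$ at distance at least $\gamma/4$ from $\partial\Theta$, with*

$$F(\theta)\le F(\hat\theta)-c|\theta-\hat\theta|^2\qquad\text{on }\Theta.$$

*Moreover, $\hat\theta$ has a meter of range and expected cost $C$.*

**Proof.** Reject if $H>1/\gamma$. Otherwise, let the constant $C_1\ge1$ bound the operator norms of the first three derivatives of $F$. Put $\rho=\gamma/(4C_1)$ and $\delta=\rho/(6\sqrt q)$.

Apply Lemma 5(a) on a fixed fine grid. By summation and finite differences, this determines $F-F(0)$, $\nabla F$ and $\nabla^2F$ throughout $\Theta$ within any prescribed constant error. Accept if these approximations prove that some grid point $\theta_0\in[-1+\gamma/2,1-\gamma/2]^q$ satisfies

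$$|\nabla F(\theta_0)|\le\frac{\gamma\delta}2,\qquad\nabla^2F(\theta_0)\preceq-\gamma I,\qquad \sup_{\theta\in\Theta,\ |\theta-\theta_0|\ge\rho}F(\theta)\le F(\theta_0)-\frac{\gamma\rho^2}2.$$

For a $\gamma$-regular input, $\nabla F(\hat\theta)=0$ and $\nabla^2F(\hat\theta)\preceq-2\gamma I$. A grid point close to $\hat\theta$ then satisfies all three conditions with a fixed margin, so the test accepts.

Conversely, on acceptance $\nabla^2F\preceq-\gamma I/2$ on the ball of radius $\rho$ about $\theta_0$. The maximizer $\hat\theta$ on this ball is within $2|\nabla F(\theta_0)|/\gamma\le\delta$ of $\theta_0$. The third condition makes it the global maximizer, and extends the quadratic bound from the ball to $\Theta$.

For the meter, consider the gradient step $\Upsilon(\theta)=\theta+\nabla F(\theta)/C_1$. It fixes $\hat\theta$ and contracts the ball of radius $\rho/2$ about $\hat\theta$ by the factor $1-\gamma/(2C_1)$. For a fixed $n$, the rows of the Jacobian of $\Upsilon^n$ therefore have $\ell_1$ norm at most $1/2$ on that ball.

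Let $\chi$ be a smooth, coordinatewise, $1$-Lipschitz map into $\theta_0+[-2\delta,2\delta]^q$ that equals the identity on $\theta_0+[-\delta,\delta]^q$. Its image lies in that ball. So $g=\Upsilon^n\circ\chi$ is a global contraction for the supremum norm, with fixed point $\hat\theta$.

Lemmas 1 and 5(b), with the chain rule, give the meters for $g$ and $\nabla g$ that Lemma 3 requires. Apply that lemma with $M=1$ and one node per coordinate at each depth. ∎

### A.4 Proofs of the results in Section 5

**Proof of Theorem 3.** (a) Rescale the box to $\Theta$. Extend the parametrization smoothly to $\mathbb R^q$, with bounded derivatives and values in a slightly larger box on which (4) still holds. Let $U_i$ be the negative log prior density of effect $i$ plus $K^{-1}\sum_{n\ni i}\ell(y_n,\eta_n)$, including normalizing constants. The blocks are the factors. For a level $i$ of factor $k$,

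$$\partial_i^2U-\sum_{j\neq i}|\partial_i\partial_jU|=\tau_k-(K-2)\sum_{n\ni i}\partial_\eta^2\ell(y_n,\eta_n),$$

so (4) gives (1). The derivatives of $\ell$ grow polynomially, and $|y_n|\le h_i+1$ for $n\ni i$. Hence Assumption 1 holds and Theorem 1 applies.

(b) Put $Y=\sum_n\{e(D+1)\}^{|y_n|}$, and reject if $Y>N/\gamma$. Otherwise, explore radius $|y_n|$ around each observation. This computes all $h_i$ at cost $O(Y)$, and it shows that $pH\le ep+Y$. Now apply Theorem 2.

For a full draw, use the centred effects $\xi_i=\mu+a_{1,i}$. This leaves $F$ and the Hessian in the effects unchanged. Theorem 2 draws $(\xi,a_2,\dots,a_K)$ at expected cost $CpH=O(N)$.

Given these effects, the precisions other than $\tau_1$ are independent truncated Gamma variables. Integrating out $\mu$ leaves a closed-form univariate density for $\tau_1$, and $\mu$ given $\tau_1$ is a truncated Gaussian. All sufficient statistics cost $O(N)$. Draw these parameters and set $a_1=\xi-\mu\mathbf 1$.

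(c) Let $\theta^\dagger$ be the true parameter. Here $pF$ is the marginal log-likelihood. Put $\bar F=\mathbb EF$, the expectation being over the data.

*Identifiability.* A *row pair* consists of two observations sharing a level of factor 1, and a *column pair* is defined likewise for factor 2. There are at least $N/d$ of each, and each pair shares levels with boundedly many others. Greedy selection gives $cN$ pairs of each type with no level common to two pairs. The selected pairs are independent.

Let $\mathsf m(\theta)$ list $\mathbb Ey_n$ and the values of $\mathbb Ey_ny_{n'}$ for a row pair and a column pair. In Model 1, include $\mathbb Ey_n^2$ too. We claim that $\mathsf m$ is injective with nonsingular Jacobian. For Model 1 this is clear, since its entries are

$$\mu,\qquad\mu^2+\tau_1^{-1},\qquad\mu^2+\tau_2^{-1},\qquad\mu^2+\tau_0^{-1}+\tau_1^{-1}+\tau_2^{-1}.$$

For Model 2, put $s^2=\tau_1^{-1}+\tau_2^{-1}$ and $r=\tau_1^{-1}/s^2$. The mean $\mathsf m_1=\mathbb Eg(\mu+sZ)$ has positive derivative in $\mu$, so we can use $(\mathsf m_1,s,r)$ as coordinates. Write $b(z)=g(\mu+sz)$. The row moment is $\mathbb E\,b(Z)b(Z')$ for standard Gaussians with correlation $r$. The column moment is the same expression with correlation $1-r$.

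The derivative of this expression in the correlation is $\mathbb E\,b'(Z)b'(Z')>0$. At fixed $\mathsf m_1$, we have $\partial_sb(z)=g'(\mu+sz)(z-z_0)$ for some $z_0$, and this function has Gaussian mean zero. The function $\bar b(z)=\mathbb E[b(Z')\mid Z=z]$ is strictly increasing. Therefore

$$\partial_s\,\mathbb E\,b(Z)b(Z')=2\,\mathbb E\big[\partial_sb(Z)\{\bar b(Z)-\bar b(z_0)\}\big]>0.$$

Both moments increase in $s$, and they move in opposite directions in $r$. This proves the claim.

By compactness, $|\mathsf m(\theta)-\mathsf m(\theta^\dagger)|\ge c|\theta-\theta^\dagger|$. For any laws $P,Q$, Cauchy–Schwarz and the Hellinger bound give

$$(\mathbb E_Pf-\mathbb E_Qf)^2\le2(\mathbb E_Pf^2+\mathbb E_Qf^2)\,\mathrm{KL}(P\|Q).$$

The quantity $p\{\bar F(\theta^\dagger)-\bar F(\theta)\}$ is a Kullback–Leibler divergence. It is at least the sum of the divergences of the selected pairs. Hence

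$$\bar F(\theta)\le\bar F(\theta^\dagger)-c|\theta-\theta^\dagger|^2. \tag{8}$$

*Concentration.* We show that $\operatorname{Var}(pF(\theta))\le CN$. In Model 1, $pF$ is a constant plus a quadratic form in $y-\mu\mathbf 1$. Its matrix and the covariance of $y$ have bounded operator norms, and the mean of $y$ has bounded entries. This gives the bound.

In Model 2, the posterior given $\theta$ and $y_{-n}$ satisfies Assumption 1 with $h_i=1$. So $\eta_n$ has a bounded second moment under it, and $\Pr_\theta(y_n=1\mid y_{-n})\in[c,1-c]$. Changing one response therefore changes $pF$ by at most $C$. The data are generated by $p+N$ independent variables, each affecting at most $d$ responses. The Efron–Stein inequality gives the bound.

*Conclusion.* Each response is independent of all but boundedly many others, so $Y$ has mean and variance $O(N)$. Thus $\mathbb EH\le C$, and with probability tending to one $Y\le CN$ and $H\le C$. On this event, Lemma 5 bounds the first three derivatives of both $F$ and $\bar F$.

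On any fixed grid, $F-\bar F\to0$ in probability. By finite differences, $F-\bar F$ and its first two derivatives then tend to zero uniformly, in probability.

By (8), $\bar F$ is strongly concave on a fixed ball about $\theta^\dagger$, and outside that ball it lies a fixed amount below its maximum. With probability tending to one, $F$ inherits both properties. It is then $\gamma$-regular for a small constant $\gamma$, and the test accepts. ∎

**Proof of Proposition 1.** Let $A$ be the incidence matrix between the two factors, and put $\kappa_k=\tau_0/(\tau_k+d_k\tau_0)$. The matrix $A^\top A$ has trace $N$, at most $N$ rows, and norm $d_1d_2$. So it has at least $N/(2d_1d_2)-1$ orthonormal eigenvectors $v_l\perp\mathbf 1$ with eigenvalues $s_l\ge1/2$.

Up to deterministic vectors and multiples of $\mathbf 1$, a sweep of either sampler is

$$a_1'=-\kappa_1Aa_2+\epsilon_1,\qquad a_2'=-\kappa_2A^\top a_1'+\epsilon_2,$$

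with independent isotropic Gaussian noises. Hence the coordinates $v_l^\top a_2$ are independent Gaussian autoregressions. Their coefficients $\kappa_1\kappa_2s_l$ lie in $[c,1-c]$, and their innovation variances lie in $[c,C]$.

Let $\Pi$ extract these coordinates. The state $X^0$ contains an innovation independent of $Y^0$, so Anderson's inequality gives $|\Pi(X^0-Y^0)|\ge c\sqrt N$ with probability tending to one.

Given such initial states, $\Pi X^t$ and $\Pi Y^t$ are Gaussian with a common covariance at most $CI$. Their means are at least $c^{t+1}\sqrt N$ apart. For $t=\lfloor c'\log N\rfloor$ with $c'$ small, their total variation distance tends to one. The coupling inequality completes the proof. ∎

**Proof of Proposition 2.** Let $Z$ be the $N\times p$ design matrix, and put $Q=\tau_1I+\tau_0Z^\top Z$ and $\lambda=\tau_1/\tau_0$. Define a sequence by $\phi_0=1$, $\phi_1=-(\lambda+d)/\{d(K-1)\}$ and

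$$(d-1)(K-1)\phi_{k+1}+(\lambda+d+K-2)\phi_k+\phi_{k-1}=0\qquad(k\ge1).$$

A polynomial $az^2+bz+1$ with $a>1$ and $0<b<a+1$ has both roots in the open unit disc. Here $b<a+1$ is exactly the condition $\lambda<(K-2)(d-2)$. Hence $|\phi_k|\le Ce^{-ck}$.

Let $\phi\in\mathbb R^p$ equal $\phi_k$ at distance $k\le r$ from $v$, and zero elsewhere. A level at distance $k\in[1,r)$ has one neighbour at distance $k-1$, $K-2$ neighbours at distance $k$, and $(d-1)(K-1)$ neighbours at distance $k+1$. So $Q\phi$ vanishes at distances less than $r$, and $\|Q\phi\|_\infty\le Ce^{-cr}$. From $1=(Q^{-1}e_v)^\top Q\phi$ we obtain

$$\|Q^{-1}e_v\|_1\ge ce^{cr}.$$

The posterior of $a_v$ is Gaussian, with variance at most $1/\tau_1$ and mean $w^\top y$, where $w=\tau_0ZQ^{-1}e_v$ and $|w_n|\le C$. The identity $\tau_1Q^{-1}e_v+Z^\top w=e_v$ gives

$$K\|w\|_1\ge\tau_1\|Q^{-1}e_v\|_1-1.$$

Run the algorithm on $y=0$ and on $y=e_n$ with the same random numbers. The outputs agree unless $y_n$ is read. Their laws are at total variation distance at least $c|w_n|$, so on input $0$ the response $y_n$ is read with probability at least $c|w_n|$. Summing over $n$ proves the claim. ∎
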